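# Tight Comparison of Node-Based and Arc-Based Models for Rooted Connected Subgraphs in Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Rooted Maximum Node-Weight Connected Subgraph Problem* can be modeled with arc variables, as a Steiner arborescence problem, or with node variables and separator inequalities. Álvarez-Miranda, Ljubić and Mutzel stated that the two models have the same LP bound. This does not hold in general. We determine how far apart the bounds can be on digraphs, and how much additional node inequalities can help.

Consider the budget-constrained problem with non-negative weights and no prescribed terminals. Suppose that at most $k$ nodes have positive weight and that nodes of positive cost have in-degree at most $\Delta$. For $1\le q\le k$, let the node model contain *every* valid inequality of the rooted connected subgraph polytope with at most $q$ positive coefficients, when written as $\alpha^Ty\le\alpha_0$. The separator model is the case $q=1$. We prove that the LP bound of this model exceeds that of the arborescence model by a factor of at most
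$$\min\{\Delta,\ 2\sqrt{k/\pi},\ k/q\}.$$
The factor is tight within a constant for all parameters. It is asymptotically exact, including the leading constant, whenever one of the three terms is of smaller order than the other two.

## 1. Introduction

In the *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) one selects a node set of maximum weight in a digraph, so that each selected node can be reached from a root through selected nodes. A set of terminals may be prescribed. In the budget-constrained version (B-RMWCS), nodes also have costs, and the total cost is limited.

Dilkina and Gomes [5], motivated by wildlife corridor design, used a Steiner arborescence model $(SA_r)$ with arc variables. Álvarez-Miranda, Ljubić and Mutzel [1] proposed a model $(CUT_r)$ that uses only node variables and node separators. Their central theoretical claim [1, Proposition 2] is that the two LP bounds coincide. Only one of the two inequalities is true: $(SA_r)$ is at least as strong as $(CUT_r)$. A counterexample to the other is given in Section 3.1.

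We claim no priority for the qualitative fact that arc models can be stronger. The closest earlier work is that of Rehfeldt, Franz and Koch [9], who establish this for connected subgraph formulations on undirected graphs. Wang, Buchanan and Butenko [10] determine when separator inequalities describe the undirected, unrooted polytope.

For digraphs, related work compares a relaxation with the *integer* optimum. Zosin and Khuller [11] proved an $\Omega(\sqrt k)$ integrality gap for the flow relaxation of the directed Steiner tree problem with $k$ terminals. Li and Laekhanukit [7] obtained a gap polynomial in the number of nodes, and Hajiaghayi and Yun [6] proved lower bounds for general formulations of bounded size. D'Angelo and Delfaraz [4] round the flow relaxation of node-weighted problems. Our question concerns the distance between two *relaxations*, which can be equal to each other while both are far from the integer optimum.

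**Our Contribution.** We replace [1, Proposition 2] by a tight comparison that covers a whole hierarchy of node models. The *order* of an inequality $\alpha^Ty\le\alpha_0$ is the number of positive entries of $\alpha$. The model $(NODE_q)$ contains all valid inequalities of order at most $q$ for the rooted connected subgraph polytope, whether or not they can be separated efficiently. Its first level is $(CUT_r)$.

For integers $\Delta\ge1$ and $1\le q\le k$, let $\rho(k,\Delta,q)$ be the supremum of $v_{LP}(NODE_q)/v_{LP}(SA_r)$ over the B-RMWCS instances in which

- no terminals are prescribed and all weights are non-negative;
- at least one and at most $k$ nodes have positive weight;
- each node of positive cost has in-degree at most $\Delta$.

**Theorem 1.** *Let $\beta=\min\{\Delta,\,2\sqrt{k/\pi},\,k/q\}$.*

1. *For all parameters, $\beta/6\le\rho(k,\Delta,q)\le\beta$.*
2. *Along any sequence of parameters for which one of $\Delta$, $\sqrt k$, $k/q$ is of smaller order than each of the other two, $\rho(k,\Delta,q)=(1-o(1))\beta$.*
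3. *If $q<k$, then $\rho(k,k,q)>1$.*

For the two models of [1], the worst ratio is therefore exactly $\Delta$ if only the in-degree is restricted. It is $(2/\sqrt\pi-o(1))\sqrt k$ if only $k$ is restricted. In the latter case, adding all valid inequalities of order $o(\sqrt k)$ does not even improve the leading constant. Order $\Omega(k)$ is needed to come within a constant factor of $(SA_r)$, and order $k$ is needed to match it on every instance.

The first two upper bounds follow from coordinatewise statements (Proposition 2), which also apply with terminals and with weights of either sign.

**Outline of the Paper.** Section 2 defines the models. Section 3 describes the projection of the arc model and proves the upper bounds. Section 4 constructs the instances for the lower bounds.

## 2. MIP Formulations

**Definitions and Notation.** Let $G=(V\cup\{r\},A)$ be a simple digraph in which no arc enters $r$ and every node is reachable from $r$. We are given weights $p\in\mathbb R^V$, costs $c\in\mathbb R_{\ge0}^V$, a budget $B>0$ and terminals $R\subseteq V$. The set of arcs entering a node set $S$ is $\delta^-(S)$. We write $y(S)=\sum_{v\in S}y_v$ and $s^+=\max\{s,0\}$.

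A set $T\subseteq V$ is *connected* if all its nodes can be reached from $r$ within $T\cup\{r\}$. The *rooted connected subgraph polytope* $\mathcal P$ is the convex hull of the incidence vectors of connected sets, including the empty set. It does not depend on $R$, $c$ or $B$.

Each model below gives a relaxation of $\mathcal P$. Its LP bound $v_{LP}$ is the maximum of $p^Ty$ over this relaxation, subject to $y_t=1$ for $t\in R$ and, if there is a budget, $c^Ty\le B$.

### 2.1 The Arborescence Model

The relaxation of $(SA_r)$ consists of $y\in[0,1]^V$ and $z\in[0,1]^A$ with
$$z(\delta^-(v))=y_v\qquad\forall v\in V,\tag{1}$$
$$z(\delta^-(S))\ge y_t\qquad\forall t\in S\subseteq V.\tag{2}$$
Let $\mathcal P_{SA}$ be its projection onto the $y$ variables. Every connected set is spanned by an arborescence rooted at $r$, so $\mathcal P\subseteq\mathcal P_{SA}$.

### 2.2 Node-Based Models

The relaxation $\mathcal P_{CUT}$ of $(CUT_r)$ consists of the $y\in[0,1]^V$ with
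$$y(N)\ge y_t\qquad\forall t\in V,\ \forall N\subseteq V\setminus\{t\}\text{ meeting every }(r,t)\text{ path}.\tag{3}$$

As shown in [1], $\mathcal P_{SA}\subseteq\mathcal P_{CUT}$. Indeed, let $S$ consist of $N$ and the nodes not reachable from $r$ in $G-N$. Every arc entering $S$ ends in $N$, so $y(N)\ge z(\delta^-(S))\ge y_t$.

By the max-flow min-cut theorem with node capacities, $y\in[0,1]^V$ lies in $\mathcal P_{CUT}$ if and only if, for each $t\in V$, there are weights $f_t(P)\ge0$ on the $(r,t)$ paths with
$$\sum_Pf_t(P)=y_t,\qquad \sum_{P\ni v}f_t(P)\le y_v\quad\forall v\in V.\tag{4}$$

For $q\ge1$, the relaxation $\mathcal P_q$ of $(NODE_q)$ is the set of points satisfying all inequalities of order at most $q$ that are valid for $\mathcal P$.

**Lemma 1.** *A point $y$ belongs to $\mathcal P_q$ if and only if, for every $Q\subseteq V$ with $|Q|\le q$, there is $y^Q\in\mathcal P$ with $y^Q\ge y$ on $Q$ and $y^Q\le y$ on $V\setminus Q$. In that case one can choose $y^Q=y$ on $Q$. Moreover, $\mathcal P_1=\mathcal P_{CUT}$.*

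*Proof.* Suppose that the points $y^Q$ exist. Given a valid inequality of order at most $q$, let $Q=\{v:\alpha_v>0\}$. Then $\alpha^Ty\le\alpha^Ty^Q\le\alpha_0$.

Conversely, let $y\in\mathcal P_q$, and add to $\mathcal P$ the cone generated by the unit vectors of $V\setminus Q$. Every inequality valid for the resulting polyhedron is valid for $\mathcal P$ and has no positive coefficient outside $Q$. Hence $y$ lies in this polyhedron, which gives $y^Q$ with equality on $Q$.

Finally, (3) and the bounds have order at most one, so $\mathcal P_1\subseteq\mathcal P_{CUT}$. For $y\in\mathcal P_{CUT}$, take $y^\emptyset=0$. Obtain $y^{\{t\}}$ from the paths in (4), putting weight $1-y_t$ on the empty set. $\square$

## 3. Polyhedral Results

### 3.1 Projection of the Arborescence Model

The next lemma is a capacitated form of Lovász's theorem on flames [8]. We include the standard uncrossing proof.

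**Lemma 2.** *For $z\in\mathbb R^A_{\ge0}$, put $b_v=\min\{1,\ \min_{v\in S\subseteq V}z(\delta^-(S))\}$. Then $b\in\mathcal P_{SA}$.*

*Proof.* Among the vectors $0\le z'\le z$ with $z'(\delta^-(S))\ge b_v$ for all $v\in S\subseteq V$, choose one with minimum sum. For $S\subseteq V\cup\{r\}$, define
$$g(S)=z'(\delta^-(S))+|S\cap\{r\}|.$$
This function is submodular, and $g(S)\ge b_v$ for all $v\in S\cap V$.

Fix $v\in V$. Some set $S\ni v$ has $g(S)=b_v$: take $V\cup\{r\}$ if $b_v=1$, and a minimum cut for $z$ otherwise. Choose such a set $S$ minimal under inclusion.

Suppose that $z'_{uv}>0$ for some $u\in S$. Since $z'_{uv}$ cannot be decreased, the arc $(u,v)$ enters a set $S'\subseteq V$ with $g(S')=b_w$ for some $w\in S'$. Then
$$g(S\cap S')\le g(S)+g(S')-g(S\cup S')\le b_v.$$
The set $S\cap S'$ contains $v$ but not $u$, contradicting the choice of $S$.

Thus $z'(\delta^-(v))\le g(S)=b_v$. The constraint for $\{v\}$ gives equality, so $(b,z')$ satisfies (1) and (2). $\square$

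Let $K\subseteq V$ and $c\in\mathbb R^V_{\ge0}$. A *$c$-potential on $K$* is a family of functions $h_t:V\cup\{r\}\to\mathbb R_{\ge0}$, $t\in K$, with $h_t(r)=0$ and
$$\sum_{t\in K}(h_t(v)-h_t(u))^+\le c_v\qquad\forall(u,v)\in A.\tag{5}$$
Viewing a dual solution as an embedding with one coordinate per terminal is familiar from the bidirected cut relaxation; see Chakrabarty, Devanur and Vazirani [2].

**Proposition 1.** *Let $b\in[0,1]^K$ and $w\in\mathbb R^V_{\ge0}$. There is $y'\in\mathcal P_{SA}$ with $y'\ge b$ on $K$ and $y'\le w$ if and only if*
$$\sum_{t\in K}h_t(t)\,b_t\le c^Tw$$
*for all $c\ge0$ and all $c$-potentials on $K$. In particular, $\mathcal P_{SA}$ is described by $0\le y\le1$ and the inequalities*
$$\sum_{t\in K}h_t(t)\,y_t\le c^Ty.\tag{6}$$

*Proof.* Let $(y,z)$ satisfy (1) and (2). Apply (2) to the sets $\{v:h_t(v)>s\}$ and integrate over $0\le s<h_t(t)$. This gives
$$h_t(t)y_t\le\sum_{(u,v)\in A}z_{uv}(h_t(v)-h_t(u))^+.$$
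Summing over $t$ and using (5) and (1) proves (6), and hence necessity.

For sufficiency, consider the system
$$z\ge0,\qquad z(\delta^-(S))\ge b_t\quad(S\subseteq V,\ t\in K\cap S),\qquad z(\delta^-(v))\le w_v\quad(v\in V).$$
If it has a solution, Lemma 2 gives $y'$. Otherwise, Farkas' lemma gives $\lambda_{S,t}\ge0$ and $c\ge0$ with
$$\sum_{(S,t):\,(u,v)\in\delta^-(S)}\lambda_{S,t}\le c_v\quad\forall(u,v)\in A,\qquad \sum_{S,t}\lambda_{S,t}b_t>c^Tw.$$
Then $h_t(v)=\sum_{S\ni v}\lambda_{S,t}$ is a $c$-potential violating the condition. For the last statement, take $K=V$ and $b=w=y$. $\square$

**Example.** Take the arcs
$$(r,1),\ (r,2),\ (1,3),\ (2,3),\ (1,s),\ (3,s),\ (2,t),\ (3,t).$$
The point $y_1=y_2=y_3=\frac12$, $y_s=y_t=1$ satisfies (3). The indicator functions of $\{1,3,s\}$ and $\{2,3,t\}$ form a potential for which (6) reads $y_s+y_t\le y_1+y_2+y_3$. With weight $1$ on $s,t$ and weight $-1$ on the other nodes, and no terminals or budget,
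$$v_{LP}(CUT_r)\ge\tfrac12>0=v_{LP}(SA_r).$$

The proof in [1] gives each arc the largest flow that any commodity sends along it. Here the two commodities enter node $3$ through different arcs, so these maxima add up to more than $y_3$. The example also shows that no multiplicative comparison of the LP values is possible when weights have both signs.

### 3.2 Theoretical Comparison of the Models

Inequality (6) bounds the $\ell_1$ norm of the vector $(h_t(t)y_t)_{t\in K}$. We show that separator inequalities still bound its $\ell_2$ norm. The proof weighs the distance of a node from the root against the number of terminals that can share it. This trade-off also underlies the two-level trees of Charikar et al. [3].

**Lemma 3.** *For every $y\in\mathcal P_{CUT}$ and every $c$-potential on $K$,*
$$\Big(\sum_{t\in K}h_t(t)^2y_t^2\Big)^{1/2}\le\frac2{\sqrt\pi}\,c^Ty.$$

*Proof.* Write $d_t=h_t(t)$. We may discard the indices with $d_ty_t=0$ and assume that some index remains.

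Let $D(v)$ be the least cost of an $(r,v)$ path, including $c_v$, with $D(r)=0$. Summing (5) along a cheapest path gives $\sum_th_t(v)\le D(v)$. For $v\in V$, let $I_v=(D(v)-c_v,D(v)]$. Define
$$Y(x)=\sum_{v:\,x\in I_v}y_v,\qquad M(x)=\int_0^xuY(u)\,du,\qquad \Psi(s)=\frac12\sum_td_t^2(y_t-s)^+.$$
The function $Y$ is a step function with bounded support, and $\int_0^\infty Y=c^Ty$.

*Step 1: a bound at each distance.* We show that
$$\Psi(Y(x))\le M(x)\qquad\forall x>0.\tag{7}$$

Put $e_t(v)=\int_0^{c_v}(h_t(v)-s)^+ds$. For $0\le s\le c_v$ we have $\sum_t(h_t(v)-s)^+\le D(v)-s$. Indeed, the sum is either zero or at most $\sum_th_t(v)-s$, and $c_v\le D(v)$. Therefore
$$\sum_te_t(v)\le\int_{I_v}u\,du.\tag{8}$$

For an arc $(u,v)$, condition (5) implies $h_t(u)\ge(h_t(v)-c_v)^+$. Hence $e_t(v)\ge\frac12(h_t(v)^2-h_t(u)^2)$. It follows that the values $e_t(v)$ add up to at least $d_t^2/2$ along every $(r,t)$ path.

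Now take path weights as in (4). If a path contains a node with $D(v)\ge x$, its first such node $v$ has a predecessor $u$ with $D(v)-c_v\le D(u)<x$. Thus $x\in I_v$. These paths have total weight at most $Y(x)$. The paths lying entirely in $\{v:D(v)<x\}$ therefore have weight at least $(y_t-Y(x))^+$, and
$$\tfrac12d_t^2(y_t-Y(x))^+\le\sum_{v\in V:\,D(v)<x}y_ve_t(v).$$
Summing over $t$ and applying (8) proves (7).

*Step 2: integration.* Let $b=\max_{t\in K}y_t$. The function $\Psi$ is piecewise linear and strictly decreasing on $[0,b]$, with $\Psi(b)=0$. Since $Y$ eventually vanishes, (7) shows that $M$ reaches $\Psi(0)$. Let $x^*$ be the first point where it does. By (7), $Y>0$ on $(0,x^*)$, so $M$ is strictly increasing on $[0,x^*]$.

Define $\xi:[0,b]\to[0,x^*]$ by $M(\xi(s))=\Psi(s)$. This function is continuous and decreasing, and $\xi(b)=0$. For all but finitely many $s\in(0,b)$, it is continuously differentiable and satisfies
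$$\xi\,Y(\xi)\,\xi'=\Psi'.$$
Also $Y(\xi(s))\ge s$, by (7). We compare $\xi$ with
$$\zeta(s)=\Big(\sum_td_t^2\,(\ln(y_t/s))^+\Big)^{1/2},\qquad 0<s\le b.$$
Apart from finitely many points,
$$-\xi\xi'=\frac{-\Psi'}{Y(\xi)}\le\frac{-\Psi'}s=-\zeta\zeta'.$$
Both functions vanish at $b$, so integration gives $\xi\le\zeta$. Consequently,
$$c^Ty\ge\int_0^bY(\xi)(-\xi')\,ds=\int_0^b\frac{-\Psi'}{\xi}\,ds\ge\int_0^b\frac{-\Psi'}{\zeta}\,ds=\int_0^b-s\zeta'\,ds=\int_0^b\zeta\,ds.$$
The last equality uses $\zeta(b)=0$ and $s\zeta(s)\to0$ as $s\to0$.

Finally, $\zeta(s)$ is the Euclidean norm of the vector with entries $d_t\sqrt{(\ln(y_t/s))^+}$. The integral of the $t$-th entry is $d_ty_t\,\Gamma(3/2)=d_ty_t\sqrt\pi/2$. The integral of the norm is at least the norm of the integral, which proves the lemma. $\square$

**Proposition 2.** *Let $y\in\mathcal P_{CUT}$.*

*(a) There is $y'\in\mathcal P_{SA}$ with $y_v\le y'_v\le|\delta^-(v)|\,y_v$ for all $v\in V$.*

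*(b) For every set $K$ of at most $k$ nodes, there is $y'\in\mathcal P_{SA}$ with $y'\ge y$ on $K$ and $y'\le2\sqrt{k/\pi}\;y$ on $V$.*

*Proof.* (a) Put $z_{uv}=y_v$. For $t\in S\subseteq V$, every $(r,t)$ path enters $S$, so (4) gives $z(\delta^-(S))\ge y_t$. Apply Lemma 2.

(b) By the Cauchy–Schwarz inequality and Lemma 3, every $c$-potential on $K$ satisfies
$$\sum_th_t(t)y_t\le2\sqrt{k/\pi}\,c^Ty.$$
Apply Proposition 1. $\square$

Part (a) gives a condition under which the equality claimed in [1] does hold.

**Corollary 1.** *If every node of negative weight or positive cost has in-degree one, then $v_{LP}(SA_r)=v_{LP}(CUT_r)$, for arbitrary terminals and budget.*

*Proof.* The point $y'$ in Proposition 2(a) equals $y$ on these nodes and is at least $y$ elsewhere. $\square$

**Proposition 3.** $\rho(k,\Delta,q)\le\min\{\Delta,\,2\sqrt{k/\pi},\,k/q\}$.

*Proof.* Let $y$ be an optimal LP solution of $(NODE_q)$, and let $K$ be the set of nodes of positive weight. By Lemma 1, $y\in\mathcal P_{CUT}$.

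Divide the two points from Proposition 2 by $\Delta$ and by $2\sqrt{k/\pi}$, respectively. Both factors are at least one, and $\mathcal P_{SA}$ is convex and contains $0$. The resulting points therefore lie in $\mathcal P_{SA}$. Their costs are at most $c^Ty$, and their weights are at least $p^Ty$ divided by the respective factor.

For the third bound, let $q'=\min\{q,|K|\}$. Average the points $y^Q$ of Lemma 1, chosen with equality on $Q$, over all $q'$-subsets $Q$ of $K$. The average lies in $\mathcal P\subseteq\mathcal P_{SA}$. It is at most $y$ everywhere and at least $(q/k)y$ on $K$. $\square$

## 4. Worst-Case Instances

Both constructions have a set $K$ of $k$ *targets*, each of weight one and cost zero. All other nodes have weight zero. We exhibit a $c$-potential with $h_t(t)=L$ for every target, and a point $y\in\mathcal P_q$ with $y_t=\theta$ for every target. With the budget $B=c^Ty$, inequality (6) gives $v_{LP}(SA_r)\le B/L$. Hence
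$$\frac{v_{LP}(NODE_q)}{v_{LP}(SA_r)}\ge\frac{\theta kL}{c^Ty}.\tag{9}$$

To verify $y\in\mathcal P_q$ we use Lemma 1. For each $Q$ with $|Q|\le q$, we describe a random connected set. It contains a node $v$ with probability at least $y_v$ if $v\in Q$, and at most $y_v$ otherwise. Throughout, $Q'=Q\cap K$.

### 4.1 Subset Instances

The first digraph is a node-weighted version of the construction of Zosin and Khuller [11]. We compare it with $(SA_r)$ and give points that satisfy all valid inequalities of order at most $q$.

**Lemma 4.** *Let $1\le m\le a\le\min\{k,\Delta\}$ be integers, and let $U$ be a uniformly random $(a-1)$-subset of $K$. Suppose that $\theta\ge0$ and*
$$\Pr[\,t\in U\text{ or }|U\cap Q'|<m\,]\ge\theta$$
*whenever $t\in Q'\subseteq K$ and $|Q'|\le q$. Then*
$$\rho(k,\Delta,q)\ge\frac{\theta k}{a-1+m(k-a+1)/a}.$$

*Proof.* Besides the targets, create a node of cost $a-1$ for each $(a-1)$-subset $U$ of $K$, and a node of cost one for each $a$-subset $W$. Add all arcs $(r,U)$, the arcs $(U,W)$ with $U\subset W$, and arcs from each set to its elements. Nodes of positive cost have in-degree at most $a$.

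Let $h_t$ be one on $t$ and on the sets containing $t$, and zero elsewhere. This is a $c$-potential with $L=1$. Put $n_0=\binom k{a-1}$ and
$$y_U=1/n_0,\qquad y_W=m/n_0,\qquad y_t=\theta.$$
Then $c^Ty=a-1+m(k-a+1)/a$.

Given $Q$, choose $U$ uniformly. Select $U$, all nodes $W\in Q$ with $W\supset U$, and all targets in $U\cap Q'$. If $|U\cap Q'|<m$, also select $U\cup\{t\}$ and $t$ for every $t\in Q'\setminus U$. The selected set is connected, and the probabilities are as follows.

- Each node $U$ is selected with probability exactly $y_U$.
- A node $W\in Q$ is selected with probability $a/n_0\ge y_W$.
- A node $W\notin Q$ is selected only if $|W\cap Q'|\le m$ and $U=W\setminus\{t\}$ for some $t\in W\cap Q'$. This has probability at most $m/n_0$.
- A target in $Q$ is selected with probability at least $\theta$. Other targets are never selected.

Thus $y\in\mathcal P_q$, and (9) applies. $\square$

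**Proposition 4.** *Let $\beta$ be as in Theorem 1.*

*(a) Always $\rho(k,\Delta,q)\ge\beta/6$.*

*(b) If $\Delta=o(\sqrt k)$ and $\Delta=o(k/q)$, then $\rho(k,\Delta,q)\ge(1-o(1))\Delta$.*

*(c) If $k/q=o(\sqrt k)$ and $k/q=o(\Delta)$, then $\rho(k,\Delta,q)\ge(1-o(1))k/q$.*

*(d) If $q<k$, then $\rho(k,k,q)>1$.*

*Proof.* For $m=1$ and $q(a-1)\le k$, the union bound allows $\theta=1-q(a-1)/k$. Lemma 4 gives
$$\rho(k,\Delta,q)\ge a\,\frac{1-q(a-1)/k}{1+(a-1)^2/k}.$$
For (a), take $a=\lceil\beta/2\rceil$. Then $q(a-1)/k\le1/2$ and $(a-1)^2/k\le1/\pi$, so the bound is at least $\beta/(4+4/\pi)\ge\beta/6$. For (b), take $a=\Delta$.

For (c), take $a=\min\{\Delta,\lfloor\sqrt k\rfloor\}$ and put $\mu=qa/k$. The assumptions give $\mu\to\infty$ and $a=o(q)$. Let $m=\min\{a,\lceil\mu+\mu^{2/3}\rceil\}$. If $m=a$, then $|U\cap Q'|<m$ always holds. Otherwise, the hypergeometric variable $|U\cap Q'|$ has mean and variance at most $\mu$, so Chebyshev's inequality allows $\theta=1-\mu^{-1/3}$. In both cases the denominator in Lemma 4 is at most $a+mk/a\le(1+o(1))q$.

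For (d), take $a=k$ and $m=q$. If $t\in Q'\setminus U$, then $|U\cap Q'|<q$, so we may take $\theta=1$. The denominator is $k-1+q/k<k$. $\square$

### 4.2 Word Instances

Lemma 4 gives at most $(\frac12+o(1))\sqrt k$. To reach the constant $2/\sqrt\pi$, the second construction uses each node for two purposes. The node carries the flow of most targets further from the root, and it brings the flow of a few targets closer to their destinations.

**Proposition 5.** *If $\sqrt k=o(\Delta)$ and $q=o(\sqrt k)$, then $\rho(k,\Delta,q)\ge(1-o(1))\,2\sqrt{k/\pi}$.*

*Proof.* Fix an integer $L\ge1$. All limits are taken with $L$ fixed. Put
$$\ell=\Big\lfloor\big(\sqrt k\,\min\{\Delta,k/q\}\big)^{1/2}\Big\rfloor,\qquad j(x)=\Big\lfloor\frac{2x}{L+2}\Big\rfloor.$$
Then $\ell/\sqrt k\to\infty$, $\ell=o(\Delta)$ and $q\ell=o(k)$.

*The digraph.* Let $\Omega=(K\times\{1,\dots,L\})^\ell$. A list $\omega=((t_1,\eta_1),\dots,(t_\ell,\eta_\ell))\in\Omega$ spells a word over $K$: first $\eta_1$ copies of $t_1$, then $\eta_2$ copies of $t_2$, and so on.

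For $\omega\in\Omega$ and $1\le x\le\ell$, create a *main node* $(\omega,x)$ of cost one. Let $h_t(\omega,x)$ be the number of occurrences of $t$ among the first $x$ letters of its word. Add the following arcs and nodes.

1. Add the arcs $r\to(\omega,1)$ and, for $x<\ell$, the arcs $(\omega,x)\to(\omega,x+1)$.
2. For each $i\le j(x)$ with $\eta_i\ge2$, add $(\omega',x)\to(\omega,x)$, where $\omega'$ arises from $\omega$ by decreasing $\eta_i$ by one.
3. For each $i\le j(x)$ with $\eta_i=1$, create an *auxiliary node* $[\omega,x,i]$ of cost zero, with an arc to $(\omega,x)$. It receives an arc from each $(\omega',x)$ such that $\omega'$ arises from $\omega$ by deleting entry $i$ and appending an arbitrary entry.
4. Add $(\omega,x)\to t$ whenever $h_t(\omega,x)\ge L$.

For large $k$, all nodes are reachable from $r$, and main nodes have in-degree at most $\ell+1\le\Delta$.

*The potential.* At $[\omega,x,i]$, define $h$ by first deleting entry $i$ and then counting the first $x$ letters, or all letters if there are fewer. At a target $t$, put $h_t(t)=L$ and $h_s(t)=0$ for $s\ne t$. Put $h(r)=0$.

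An arc entering a main node either reads one more letter or inserts one letter into the word. Hence at most one coordinate of $h$ increases, and it increases by at most one. The word of an auxiliary node is a prefix of the word of each of its predecessors, so no coordinate increases on an arc entering it. No coordinate increases on an arc entering a target either. Thus (5) holds.

*The fractional point.* Define
$$\lambda_x=\frac{j(x)}{kL},\qquad \sigma_x=\prod_{1\le x'<x}(1-\lambda_{x'}).$$
Give each main or auxiliary node at level $x$ the value $y_v=\sigma_x/|\Omega|$. The value $\theta$ of the targets is chosen below.

For $L+3\le x\le\ell+1$,
$$\sum_{x'<x}j(x')\ge\frac{x(x-1)}{L+2}-x\ge\frac{(x-L-3)^2}{L+2},$$
and therefore
$$\sigma_x\le\exp\Big(-\frac{(x-L-3)^2}{kL(L+2)}\Big).$$
It follows that $\sigma_{\ell+1}\to0$ and
$$c^Ty=\sum_{x=1}^\ell\sigma_x\le L+3+\frac{\sqrt\pi}2\sqrt{kL(L+2)}.\tag{10}$$

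*The random connected set.* Fix $Q$ with $|Q|\le q$. For each auxiliary node in $Q$, fix one predecessor. Call a list *special* if it is the list of one of these predecessors or of a main node in $Q$. There are at most $q$ special lists. Call a list *clean* if it has no letter in $Q'$.

Choose $\omega\in\Omega$ uniformly. Independently choose $X\in\{1,\dots,\ell,\infty\}$ with $\Pr[X=x]=\lambda_x\sigma_x$ for $x\le\ell$. Then $\Pr[X\ge x]=\sigma_x$ and $\Pr[X=\infty]=\sigma_{\ell+1}$. If $X$ is finite, choose $i$ uniformly in $\{1,\dots,j(X)\}$. This set is non-empty because $\lambda_X>0$.

If $\omega$ is neither clean nor special, select nothing. Otherwise select the *trunk*, consisting of the nodes $(\omega,x)$ with $x\le\min\{X,\ell\}$. Also select each auxiliary node in $Q$ whose fixed predecessor lies on the trunk.

Suppose in addition that $\omega$ is clean, $X$ is finite, and
$$\eta_1+\dots+\eta_{j(X)}+L\le X.\tag{11}$$
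For $t\in Q'$ and $1\le\eta\le L$, let $\omega^{t,\eta}$ arise from $\omega$ by inserting $(t,\eta)$ at position $i$ and dropping the last entry. If none of the lists $\omega^{t,1},\dots,\omega^{t,L}$ is special, attach to $(\omega,X)$ the *branch*
$$[\omega^{t,1},X,i]\to(\omega^{t,1},X)\to\dots\to(\omega^{t,L},X)\to t.$$
The last arc exists by (11). The selected set is connected.

*Probabilities of main and auxiliary nodes.* The lists on branches are neither clean nor special. A main node at level $x$ with a clean or special list is therefore selected with probability exactly $\sigma_x/|\Omega|$. This covers all main nodes in $Q$. Each auxiliary node in $Q$ at level $x$ is selected with at least this probability.

Any other main node $(\omega^*,x)$ can be selected only on a branch. In that case $\omega^*$ has exactly one entry with its letter in $Q'$. Thus $\omega^*$ determines $t$, $i$ and the first $\ell-1$ entries of $\omega$. The node is selected with probability at most
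$$\frac{kL}{|\Omega|}\cdot\lambda_x\sigma_x\cdot\frac1{j(x)}=\frac{\sigma_x}{|\Omega|}.$$
An auxiliary node outside $Q$ is selected only on a branch, together with its successor, so the same bound applies to it.

*Probabilities of targets.* Targets outside $Q$ are never selected. A target $t\in Q'$ is selected unless one of the following events occurs.

- The list $\omega$ is not clean. This has probability at most $q\ell/k=o(1)$.
- Either $X=\infty$ or $X\le k^{1/4}$. This has probability at most $\sigma_{\ell+1}+k^{-1/2}=o(1)$.
- We have $k^{1/4}<X<\infty$ and (11) fails. Given $X=x$, the sum $\eta_1+\dots+\eta_{j(x)}$ has mean at most $x(L+1)/(L+2)$ and variance at most $xL^2$. By Chebyshev's inequality, this event has probability $O(k^{-1/4})$.
- One of the lists $\omega^{t,\eta}$ is special. Given $X$ and $i$, this has probability at most $qL(kL)^{-(\ell-1)}=o(1)$.

These estimates are uniform in $Q$ and $t$. We can therefore choose $\theta=1-o(1)$ so that $y\in\mathcal P_q$. By (9) and (10),
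$$\liminf\frac{\rho(k,\Delta,q)}{\sqrt k}\ge\frac2{\sqrt\pi}\sqrt{\frac L{L+2}}.$$
Since $L$ was arbitrary, the proposition follows. $\square$

Propositions 3, 4 and 5 together prove Theorem 1.

### 4.3 Instances with Terminals

The comparison of the two models in [1] carries over to the node-weighted Steiner problem.

**Corollary 2.** *Consider the RMWCS without a budget, with $k\ge1$ terminals and weights $p=-c\le0$. Suppose that nodes of positive cost have in-degree at most $\Delta$. Then*
$$|v_{LP}(CUT_r)|\le|v_{LP}(SA_r)|\le\min\{\Delta,2\sqrt{k/\pi}\}\,|v_{LP}(CUT_r)|.$$
*As $k\to\infty$, the factor is asymptotically best possible if $\Delta/\sqrt k$ tends to zero or to infinity.*

*Proof.* The inequalities follow from $\mathcal P_{SA}\subseteq\mathcal P_{CUT}$ and Proposition 2 with $K=R$.

For tightness, take the instances of Propositions 4(b) and 5 with $q=1$ and $R=K$. The point with coordinates $\min\{1,y_v/\theta\}$ satisfies (3), equals one on $K$, and costs at most $c^Ty/\theta$. By (6), every LP solution of $(SA_r)$ costs at least $kL$. The ratio is thus at least the right-hand side of (9). $\square$

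**Conclusion.** On digraphs, eliminating the arc variables in favor of node separators can weaken the LP bound by an unbounded factor. For the budget-constrained problem with non-negative weights and no terminals, Theorem 1 determines this loss within a constant at every level of the node hierarchy. It also gives the leading constant when one of its three terms is of smaller order than the others. The leading constant remains open when the two smallest terms have the same order. Our instances are large and are not bidirected, so they do not settle the dependence on the number of nodes or the ratio on undirected graphs.

## Bibliography

[1] E. Álvarez-Miranda, I. Ljubić, and P. Mutzel. The rooted maximum node-weight connected subgraph problem. In *CPAIOR*, volume 7874 of *LNCS*, pages 300–315. Springer, 2013.

[2] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

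[3] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1):73–91, 1999.

[4] G. D'Angelo and E. Delfaraz. Approximation algorithms for node-weighted Steiner problems: Digraphs with additive prizes and graphs with submodular prizes. arXiv:2211.03653, 2022.

[5] B. Dilkina and C. Gomes. Solving connected subgraph problems in wildlife conservation. In *CPAIOR*, volume 6140 of *LNCS*, pages 102–116. Springer, 2010.

[6] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[7] S. Li and B. Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. In *SODA*, 2022. arXiv:2110.13350.

[8] L. Lovász. Connectivity in digraphs. *Journal of Combinatorial Theory, Series B*, 15:174–177, 1973.

[9] D. Rehfeldt, H. Franz, and T. Koch. Optimal connected subgraphs: Integer programming formulations and polyhedra. *Networks*, 80(3):314–332, 2022.

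[10] Y. Wang, A. Buchanan, and S. Butenko. On imposing connectivity constraints in integer programs. *Mathematical Programming*, 166:241–271, 2017.

[11] L. Zosin and S. Khuller. On directed Steiner trees. In *SODA*, pages 59–63, 2002.
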